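\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title{Random Critical Values after Model Selection: When, and by How Much, the Level Is Exceeded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb and P\"{o}tscher showed, for two regressors, that certain random critical values lead to oversized tests after model selection. We treat any number of regressors and quantify the distortion. After selection by a penalized least-squares criterion, the parametric bootstrap test is oversized, at any given level, if and only if selection can change the estimate of the tested coefficient. As the nominal level $\delta$ tends to zero, its size is $\delta^{1/v+o(1)}$, where $v$ is a variance inflation factor. This is also the exponent of the test that ignores selection. We find the radius over which quantiles must be maximized to remove the effect to first order. With many orthogonal nuisance regressors the size can tend to one at a fixed level, and we determine exactly when it does.
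\end{abstract}

\section{Introduction}

Consider a test that rejects $H_0:\alpha=\alpha_0$ for large values of a statistic $T$, whose null distribution depends on a nuisance parameter $\gamma\in\mathbb{R}^k$. Write $P_\gamma$ for probabilities under $H_0$ and $c_\gamma(\delta)$ for the $(1-\delta)$-quantile of $T$ under $P_\gamma$. For a possibly random critical value $\hat c$ put
\begin{equation*}
\size(\hat c)=\sup_{\gamma}P_\gamma(T>\hat c).
\end{equation*}
The choice $c_{\sup}(\delta)=\sup_\gamma c_\gamma(\delta)$ guarantees level $\delta$, but may cost much power; see Andrews and Guggenberger (2009) for an asymptotic version. Given an estimator $G\sim N(\gamma,I_k)$, one may instead maximize only near $G$ and use
\begin{equation}
\hat c_t(\delta)=\sup_{\|\gamma-G\|\le t}c_\gamma(\delta),\qquad t\ge0. \label{ct}
\end{equation}
For $t=0$ this is the parametric bootstrap. If $r_\eta$ is the radius of the $1-\eta$ confidence ball centered at $G$, then $\hat c_{r_\eta}(\delta)$ is the proposal of Loh (1985). Its Bonferroni variant $\hat c_{r_\eta}(\delta-\eta)$, $0<\eta<\delta$, has level $\delta$; see Berger and Boos (1994), Silvapulle (1996), and McCloskey (2017). Finally, McCloskey (2011) considered critical values built from
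\begin{equation}
\hat c_{\eta,\min}(\delta)=\min\left(c_{\sup}(\delta),\hat c_{r_\eta}(\delta-\eta)\right). \label{cmin}
\end{equation}

The result we improve is Theorem 2 of Leeb and P\"{o}tscher (2017). There $T$ is the textbook statistic in a Gaussian regression with two non-orthogonal regressors, computed after a pre-test on the second one, so that $k=1$. For $\delta\le1/2$ they prove that $\hat c_0(\delta)$ gives a size above $\delta$, and that so does $\hat c_{\eta,\min}(\delta)$ if $\eta$ is small. The excess does not vanish with sample size. Their proof, which develops an observation of Loh (1985), evaluates the rejection probability at a maximizer of $c_\gamma(\delta)$. It does not determine the magnitude of the excess. For $k>1$ there is the further difficulty that submodels are selected on unbounded sets, so that the argument for the existence of a maximizer is no longer available.

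Other work addresses neighboring questions. Kabaila and Leeb (2006) and Kabaila and Giri (2007) bound the coverage probability of intervals that ignore selection. Leeb and P\"{o}tscher (2008) show that post-selection distributions cannot be estimated uniformly consistently, and Beran (1997) and Tuvaandorj (2026) relate consistency of the bootstrap to local constancy of the limiting distribution. Inconsistency alone, however, does not imply that a test overrejects. P\"{o}tscher and Preinerstorfer (2020) obtain size one for wild bootstrap tests under heteroskedasticity, and Zhao (2026) studies the error from computing $c_{\sup}(\delta)$ by simulation.

We keep the distributional assumptions of Leeb and P\"{o}tscher (2017), but allow any number of regressors, any list of candidate models containing the full model, and a wide class of selection rules. Theorem \ref{when} characterizes when the bootstrap test is oversized, for every $\delta\in(0,1)$, and contains their theorem as a special case. Theorem \ref{rate} gives the magnitude for small $\delta$. For example, let selection be by AIC among all subsets, and let $R^2>0$ be the (uncentered) coefficient of determination of the regressor of interest on the other regressors. Then
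\begin{equation*}
\size(\hat c_0(\delta))=\delta^{1-R^2+o(1)},\qquad
0\le\size(\hat c_{\eta,\min}(\delta))-\delta\le\delta^{2/(1+R)+o(1)}.
\end{equation*}
The two failures are thus very different: the ratio of size to level diverges for the first test and tends to one for the second. The theorem also gives the exponent for the radii in (\ref{ct}) that lie between these two regimes and, in the two-regressor example, the exact leading term of the bootstrap size. Theorem \ref{many} shows that at a fixed level the bootstrap size can tend to one as $k$ grows, even though $R\to0$.

\section{A General Regression Example}

Let
\begin{equation*}
y=\alpha x_0+X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n),
\end{equation*}
where $\beta\in\mathbb{R}^k$ and the nonstochastic matrix $(x_0,X)$ has rank $k+1$. We test $\alpha=\alpha_0$ against $\alpha>\alpha_0$. Let $\hat\alpha$ and $\hat\beta$ be the unrestricted least-squares estimators, with variance $\sigma^2$ and covariance matrix $V$, respectively. Put
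\begin{equation*}
U=(\hat\alpha-\alpha_0)/\sigma,\quad G=V^{-1/2}\hat\beta,\quad \gamma=V^{-1/2}\beta,\quad \rho=\operatorname{Cov}(G,U).
\end{equation*}
Then $R=\|\rho\|<1$, and we set $s_0=(1-R^2)^{1/2}$. Under $P_\gamma$,
\begin{equation}
G=\gamma+Z,\qquad U=\rho'Z+s_0W,\qquad (W,Z')'\sim N(0,I_{k+1}). \label{rep}
\end{equation}
We write $\phi$ and $\Phi$ for the standard normal density and cdf, $\bar\Phi=1-\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$.

A model is a subset $M$ of $F=\{1,\dots,k\}$. It retains $x_0$ and imposes $\beta_j=0$ for $j\notin M$. Let $\Pi_M$ be the orthogonal projection onto the span of the columns of $V^{1/2}$ with index outside $M$. The formulas for restricted least squares give $\hat\alpha(M)=\hat\alpha-\sigma\rho'\Pi_MG$ and $RSS(M)-RSS(F)=\|\Pi_MG\|^2$. The textbook statistic in model $M$ is therefore
\begin{equation*}
T_M=\frac{U-\rho'\Pi_MG}{s_M},\qquad
s_M^2=1-\|\Pi_M\rho\|^2=\frac{\operatorname{Var}(\hat\alpha(M))}{\operatorname{Var}(\hat\alpha)}.
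\end{equation*}

The list $\mathcal{M}$ of candidates contains $F$ and at least one other model. The selected model is $m(G)$ for a Borel map $m:\mathbb{R}^k\to\mathcal{M}$. We assume throughout that, for some finite $L$,
\begin{equation}
\|\Pi_{m(x)}x\|\le L\qquad\text{for all }x. \label{L}
\end{equation}
In words, selection increases the residual sum of squares by at most $L^2$. Call $m$ \emph{symmetric} if $m(-x)=m(x)$ almost everywhere, and \emph{penalized} if $m(x)$ minimizes $\|\Pi_Mx\|^2+\pen(M)$ over $\mathcal{M}$ for given real numbers $\pen(M)$. The latter class includes AIC and, at any fixed $n$, BIC. Penalized rules satisfy (\ref{L}) with $L^2=\pen(F)-\min_M\pen(M)$, and they are symmetric. [Ties occur only on zero sets of non-constant polynomials.] The test statistic is
\begin{equation*}
T=T_{m(G)}=\frac{U-b(G)}{s(G)},\qquad b(x)=\rho'\Pi_{m(x)}x,\quad s(x)=s_{m(x)}.
\end{equation*}
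Note that $|b(x)|\le L$ and $s_0\le s(x)\le1$. By Lemma \ref{basic} in the Appendix, the quantiles $c_\gamma(\delta)$ are unique, and are bounded and continuous in $\gamma$.

Call $M$ \emph{active} if $\{x:m(x)=M\}$ has positive Lebesgue measure, and put
\begin{equation*}
s_*=\min\{s_M:M\text{ active}\}.
\end{equation*}
Thus $s_*=1$ if and only if the post-selection estimator of $\alpha$ equals $\hat\alpha$ almost surely. If the empty model is active, as it is for AIC over all subsets, then $s_*=s_0$ and $1/s_*^2$ is the variance inflation factor of $x_0$. By the \emph{two-regressor example} we mean the case considered by Leeb and P\"{o}tscher (2017): $k=1$, $\rho\neq0$, and $m(x)=\emptyset$ if and only if $|x|\le c$, where $c>0$.

\begin{theorem}
\label{when}Let $0<\delta<1$.

(a) We have $\size(\hat c_0(\delta))>\delta$ unless $c_\gamma(\delta)=z_\delta$ for all $\gamma$.

(b) Assume that $m$ is penalized, or that $m$ is symmetric and $\delta\ne1/2$. Then $\size(\hat c_0(\delta))>\delta$ if and only if $s_*<1$.

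(c) Under the assumption of (b), let $s_*<1$ and $\delta\le1/2$. Then $\eta_0=\delta-\bar\Phi(c_{\sup}(\delta))$ is positive, and for all $0<\eta<\eta_0$ and $0\le t<\infty$,
\begin{equation*}
\size(\hat c_{\eta,\min}(\delta))>\delta,\qquad \size(\hat c_t(\delta))>\delta.
\end{equation*}

(d) Let $m$ be penalized, with $k$, $\mathcal{M}$, and the penalties not depending on $n$. Let $(x_0,X)'(x_0,X)/n$ converge to a positive definite matrix $Q$, and assume $s_*<1$ for a design with Gram matrix $Q$. Then $\liminf_{n\to\infty}\size(\hat c_0(\delta))>\delta$. If $\delta\le1/2$, the same holds for the critical values in (c), with $t$ and $\eta$ fixed and $\eta_0$ computed from $Q$.
\end{theorem}

\begin{proof}
(a) Write $z=z_\delta$. If $c_{\sup}(\delta)>z$, apply Lemma \ref{gap} with $t=0$ and $v=\delta$. Otherwise $d(\gamma)=z-c_\gamma(\delta)$ is non-negative, bounded, and continuous. Assume that the test has level $\delta$. We show that $d\equiv0$.

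The density bounds in Lemma \ref{basic}(i) provide a constant $a>0$ such that, for all $\gamma$,
\begin{gather}
a\,d(\gamma)\le P_\gamma(c_\gamma(\delta)<T\le z)=\delta-P_\gamma(T>z)\le d(\gamma)/s_0, \label{deficit}\\
P_\gamma(c_G(\delta)<T\le z)\ge a\int_{\|x-\gamma\|\le3}d(x)\,dx. \notag
\end{gather}
The rejection probability is $P_\gamma(T>z)+P_\gamma(c_G(\delta)<T\le z)$. As it is at most $\delta$, we obtain
\begin{equation}
a s_0\int_{\|x-\gamma\|\le3}d(x)\,dx\le d(\gamma)\qquad\text{for all }\gamma. \label{harnack}
\end{equation}
We iterate this along a chain of balls, as is customary with Harnack inequalities. Put $J(x)=\int_{\|\gamma-x\|\le1}d(\gamma)\,d\gamma$. If $\|x_1-x_2\|\le1$, then (\ref{harnack}) gives $d(\gamma)\ge as_0J(x_1)$ on the unit ball around $x_2$. Hence $J(x_2)\ge a_1J(x_1)$ for a constant $a_1>0$. For every $x$ and every unit vector $e$ it follows that
\begin{equation*}
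J(x+je)\ge a_1^jJ(x),\qquad j=1,2,\dots
\end{equation*}
Choose $e$ with $\Pi_Me\ne0$ for all $M\ne F$, which excludes only finitely many proper subspaces. By the first inequality in (\ref{deficit}) and Lemma \ref{basic}(iii), there is $a_2>0$ such that $J(x+je)\le\exp(-a_2j^2)$ for large $j$. The two bounds force $J(x)=0$. Since $x$ was arbitrary, $d\equiv0$.

(b) If $s_*=1$, then $T=U$ almost surely and the size equals $\delta$. Let $s_*<1$. For $\delta\le1/2$, Lemma \ref{above} shows that $c_\gamma(\delta)$ is not identically $z_\delta$. Changing the sign of $(U,G)$ turns $P_\gamma$ into $P_{-\gamma}$ and $T$ almost surely into $-T$, so that
\begin{equation}
c_\gamma(\delta)=-c_{-\gamma}(1-\delta). \label{sym}
\end{equation}
The same conclusion therefore holds for $\delta>1/2$, and (a) applies.

(c) Lemma \ref{above} gives $\eta_0>0$, and $\eta<\eta_0$ means $z_{\delta-\eta}<c_{\sup}(\delta)$. Apply Lemma \ref{gap}, first with radius $r_\eta$ and $v=\delta-\eta$, and then with radius $t$ and $v=\delta$.

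(d) The vector $\rho$ and the projections $\Pi_M$ are continuous, scale-invariant functions of the Gram matrix, and so converge to those determined by $Q$. Realize all problems through (\ref{rep}) with the same $(W,Z)$, and mark finite-sample quantities by $n$. Ties have probability zero in the limit problem, so $T_n\to T$ almost surely for each $\gamma$. Since $T$ has a continuous and strictly increasing cdf, $c_{n,\gamma}(\delta)\to c_\gamma(\delta)$ for each $\gamma$. Consequently $T_n-c_{n,G}(\delta)\to T-c_G(\delta)$ almost surely, and the limit has no atoms by Lemma \ref{basic}(i). The bootstrap rejection probabilities thus converge at each $\gamma$, and the first claim follows from (b).

The pointwise convergence of the quantiles also gives $\liminf_n c_{n,\sup}(\delta)\ge c_{\sup}(\delta)$. For large $n$, Lemma \ref{gap} therefore applies as in (c), with the same $\varepsilon$, $L$, and lower bound on $s_0$. This proves the second claim.
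\end{proof}

\begin{remark}
\normalfont(i) In the two-regressor example with constant $\rho$, no size depends on $n$. Parts (b) and (c) then yield Theorem 2 and Remark 3(i) of Leeb and P\"{o}tscher (2017).

(ii) The post-selection estimator $G-\Pi_{m(G)}G$ of $\gamma$ is within distance $L$ of $G$. Part (c) with $t=L$ thus also covers the bootstrap from the selected model.

(iii) Some restriction on $\eta$ is necessary in (c). By Lemma \ref{basic}(ii), $c_\gamma(\delta-\eta)\to\infty$ uniformly in $\gamma$ as $\eta\uparrow\delta$, so that eventually $\hat c_{\eta,\min}(\delta)=c_{\sup}(\delta)$.
\end{remark}

\section{Small Significance Levels}

We now fix the design and the rule $m$, and let $\delta\to0$. Only (\ref{L}) is required of $m$. Write $z=z_\delta$. Since $\delta=\exp(-z^2/2+O(z))$, a factor $e^{O(z)}$ is of the form $\delta^{o(1)}$. For a given cut-off $c$ put $\Delta(x)=\Phi(x+c)-\Phi(x-c)$.

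\begin{theorem}
\label{rate}Assume $R>0$ and let $\delta\to0$.

(a) For every Borel map $h:\mathbb{R}^k\to\mathbb{R}^k$ that does not depend on $\delta$,
\begin{equation*}
\size\left(c_{h(G)}(\delta)\right)=\delta^{s_*^2}e^{O(z)}.
\end{equation*}
The same holds for $\hat c_t(\delta)$ with $t$ fixed, and for the naive critical value $z$.

(b) Let $0\le\lambda\le R$. If the empty model is active, then
\begin{equation*}
\size(\hat c_{\lambda z}(\delta))=\delta^{\theta(\lambda)}e^{O(z)},\qquad
\theta(\lambda)=\left(R\lambda+\sqrt{(1-R^2)(1-\lambda^2)}\right)^2.
\end{equation*}
The upper bound holds whether or not the empty model is active.

(c) Let $R<\lambda\le1$. Then
\begin{equation*}
0\le\size(\hat c_{\lambda z}(\delta))-\delta\le\delta^{1+(\lambda-R)^2/(1-R^2)}e^{O(z)}.
\end{equation*}

(d) Uniformly in $0<\eta<\delta$,
\begin{equation*}
0\le\size(\hat c_{\eta,\min}(\delta))-\delta\le\delta^{2/(1+R)}e^{O(z)}.
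\end{equation*}
The same bound holds for the minimum of (\ref{cmin}) over any finite set of values of $\eta$.

(e) In the two-regressor example,
\begin{equation*}
\lim_{\delta\to0}\frac{\size(\hat c_0(\delta))}{\bar\Phi(s_0z)}
=\max_{\xi\in\mathbb{R}}\int_{-c}^0\Delta(x)^{-s_0^2}\,\frac1{s_0}\,\phi\left(\frac{x-\xi}{s_0}\right)dx.
\end{equation*}
\end{theorem}

\begin{proof}
We begin with two estimates. Define a norm $D$ on $\mathbb{R}\times\mathbb{R}^k$ by
\begin{equation}
D(u,\zeta)^2=\|\zeta\|^2+(u-\rho'\zeta)^2/s_0^2. \label{D}
\end{equation}
Then $D(u,\zeta)\ge|u|$ and $D(U,Z)^2\sim\chi^2_{k+1}$, so the $(1-\delta)$-quantile $q$ of $D(U,Z)$ satisfies $z\le q\le z+O(1)$. For each $M$, the variable $W_M=(U-\rho'\Pi_MZ)/s_M$ is standard normal and uncorrelated with $\Pi_MZ$. Bessel's inequality and the definition of $T_M$ give
\begin{equation}
W_M^2+\|\Pi_MZ\|^2\le D(U,Z)^2,\qquad T_M\le W_M+R\|\Pi_M\gamma\|/s_0. \label{bessel}
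\end{equation}
In particular, $c_\gamma(\delta)\le q+R\|\gamma\|/s_0$.

Next, let $B$ be a fixed bounded Borel set of positive measure, and let $u\ge1$. Under $P_{-u\rho}$, the conditional distribution of $G$ given $U=u+w$ is $N(w\rho,I_k-\rho\rho')$. Its mass on $B$ is bounded away from zero for $0\le w\le1$. Hence
\begin{equation}
\sup_\gamma P_\gamma(U>u,\,G\in B)\ge\exp(-u^2/2-O(u)). \label{tilt}
\end{equation}

(a) By Lemma \ref{basic}(ii), all critical values in question are at least $z-L\ge0$ for small $\delta$. Rejection thus implies $U>s_*z-2L$ almost surely, which gives the upper bound. For the lower bound take an active $M$ with $s_M=s_*$, and a bounded set $B\subseteq\{m=M\}$ of positive measure on which $h$ is bounded. If $G\in B$, the critical values are at most $z+O(1)$, whereas $T\ge(U-L)/s_*$. Now use (\ref{tilt}) with $u=s_*z+C$ for a large constant $C$.

(b) Put $t=\lambda z$ and $u_0=Rt+s_0\sqrt{z^2-t^2}$, so that $u_0^2=\theta(\lambda)z^2$.

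For the lower bound let $\|\gamma\|\le t+L$, $M=m(G)$, and $\xi=\min(\|\Pi_MZ\|,t)$. By (\ref{L}), $\|\Pi_M\gamma\|\le\xi+L$. The function $\xi\mapsto\sqrt{q^2-\xi^2}+R\xi/s_0$ increases on $[0,Rq]$, and $t\le Rq$. On the event $\{D(U,Z)\le q\}$, (\ref{bessel}) therefore yields
\begin{equation*}
T\le\sqrt{q^2-\xi^2}+\frac{R(\xi+L)}{s_0}\le\sqrt{q^2-t^2}+\frac{R(t+L)}{s_0}=\frac{u_0}{s_0}+O(1).
\end{equation*}
This event has probability $1-\delta$, so $c_\gamma(\delta)\le u_0/s_0+O(1)$ uniformly in $\|\gamma\|\le t+L$. The set $B=\{m=\emptyset\}$ lies in the ball of radius $L$ around zero. For $G\in B$ we thus have $\hat c_t(\delta)\le u_0/s_0+O(1)$ and $T\ge(U-L)/s_0$. Apply (\ref{tilt}) with $u=u_0+C$.

The upper bound for $\lambda=0$ follows from (a), as $s_*\ge s_0$. For $\lambda>0$ we use Lemma \ref{change} with $A=\mathbb{R}^{k+1}$. In its notation, it suffices to show $I(u,\zeta)\ge u_0^2$ everywhere. For $|u|\ge u_0$ this follows from $D\ge|u|$. For $|u|\le u_0$, note that $(Ru_0-t)/s_0=R\sqrt{z^2-t^2}-s_0t\ge0$, whence
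\begin{equation*}
I(u,\zeta)\ge z^2-\frac{(R|u|-t)_+^2}{s_0^2}\ge z^2-\left(R\sqrt{z^2-t^2}-s_0t\right)^2=u_0^2.
\end{equation*}

(c) Again put $t=\lambda z$. The lower bound follows from $\hat c_t(\delta)\le c_{\sup}(\delta)$ and Lemma \ref{basic}(iv). If $\|G-\gamma\|\le t$, rejection implies $T>c_\gamma(\delta)$, an event of probability $\delta$. To the remaining part of the rejection event we apply Lemma \ref{change} with $A=\{(u,\zeta):\|\zeta\|>t\}$. Inserting $2u\rho'\zeta\le R\lambda u^2+(\rho'\zeta)^2/(R\lambda)$ and then $|\rho'\zeta|\le R\|\zeta\|$ into (\ref{D}) gives
\begin{equation*}
D(u,\zeta)^2\ge w_1u^2+w_2\|\zeta\|^2,\qquad w_1=\frac{1-R\lambda}{s_0^2},\quad w_2=\frac{1-R/\lambda}{s_0^2},
\end{equation*}
where $0<w_1<1$ and $w_2>0$. For $|u|\le z$ we have $R|u|\le t$, and hence $I(u,\zeta)=D(u,\zeta)^2+z^2-u^2$. For $|u|>z$ we use $I\ge D^2$. In both cases, on $A$,
\begin{equation*}
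I(u,\zeta)\ge w_1z^2+w_2t^2=\left(1+(\lambda-R)^2/s_0^2\right)z^2.
\end{equation*}
The factor in parentheses is at most $2$, so the term $\delta^2$ in Lemma \ref{change} is absorbed.

(d) Since $\eta<\delta$, we have $r_\eta\ge z$ and $c_\gamma(\delta-\eta)\ge c_\gamma(\delta)$. Every critical value in question therefore lies between $\hat c_z(\delta)$ and $c_{\sup}(\delta)$. Use (c) with $\lambda=1$ and Lemma \ref{basic}(iv).

(e) After changing the sign of the nuisance regressor if necessary, $\rho=R$. Write $c_x=c_x(\delta)$ and $g(x)=Rx+s_0c_x$. For $|G|\le c$ the test rejects if and only if $U>g(G)$. Since $c_x\ge z-c$, rejections with $|G|>c$ have probability at most $\bar\Phi(z-c)=o(\bar\Phi(s_0z))$ and can be ignored.

Let $|x|\le c$. Under $P_x$, the statistic $T_\emptyset$ is $N(-Rx/s_0,1)$ and independent of $G$. Moreover $P_x(|G|\le c\mid U=u)\to0$ as $u\to\infty$, uniformly in $|x|\le c$. Hence, uniformly in $|x|\le c$,
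\begin{equation}
\delta=\Delta(x)\bar\Phi(g(x)/s_0)+(1+o(1))\bar\Phi(c_x),\qquad g(x)/s_0=c_x+Rx/s_0. \label{balance}
\end{equation}
We use that $\bar\Phi(w+a/w)/\bar\Phi(w)\to e^{-a}$ as $w\to\infty$, locally uniformly in $a$. By (\ref{balance}), $\bar\Phi(g(x)/s_0)\le\delta/\Delta(c)$, and so $g(x)\ge s_0z-C/z$ on $[-c,c]$. In particular, $H_\delta(x)=\bar\Phi(g(x))/\bar\Phi(s_0z)$ is uniformly bounded there.

For fixed $x<0$ the second summand in (\ref{balance}) is negligible relative to the first. This gives $g(x)/s_0=z+(\log\Delta(x)+o(1))/z$, and hence $H_\delta(x)\to\Delta(x)^{-s_0^2}$. For fixed $x>0$ the first summand is negligible, so that $z(g(x)-s_0z)\to\infty$ and $H_\delta(x)\to0$. By dominated convergence, $H_\delta$ converges in $L^1[-c,c]$.

With $\phi_0$ denoting the $N(0,s_0^2)$ density,
\begin{equation*}
P_\gamma(U>g(G),\,|G|\le c)=\int_{-c}^c\int_{g(x)}^\infty\phi(u)\,\phi_0(x-\gamma-Ru)\,du\,dx.
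\end{equation*}
Replace $Ru$ by $Rs_0z$ in the argument of $\phi_0$. As $\phi_0$ is Lipschitz, the error is at most a constant times $\int_{s_0z-C/z}^\infty|u-s_0z|\phi(u)\,du=o(\bar\Phi(s_0z))$, uniformly in $\gamma$. The rejection probability divided by $\bar\Phi(s_0z)$ is therefore
\begin{equation*}
\int_{-c}^cH_\delta(x)\,\phi_0(x-\gamma-Rs_0z)\,dx+o(1),
\end{equation*}
uniformly in $\gamma$. Since $\phi_0$ is bounded, $H_\delta$ may be replaced by its limit. Maximizing over $\xi=\gamma+Rs_0z$ completes the proof.
\end{proof}

\begin{remark}
\normalfont(i) By (a), no estimator of the form $h(G)$, whatever thresholding or shrinkage it uses, improves on the exponent of the naive test. Estimators that depend on $\alpha_0$ or on $\delta$ are not covered by this statement.

(ii) The exponent $\theta$ increases strictly from $1-R^2$ to $1$ on $[0,R]$. Let the empty model be active, and consider Loh's critical value $\hat c_{r_\eta}(\delta)$ with $\eta=\delta^a$, $a>0$. Then $r_\eta/z\to\sqrt a$. By (b), (c), and monotonicity in the radius, the ratio of size to level tends to infinity if $a<R^2$, and to one if $a>R^2$. The Bonferroni bound $\delta+\eta$ gives the latter conclusion only for $a>1$. We do not claim that the exponents of the remainders in (c) and (d) are best possible.

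(iii) The quantity $\bar\Phi(s_0z)$ in (e) is the size that the bootstrap test would have if $T_\emptyset$ were always used. Formulas of this type for asymptotically linear statistics are known; cf.\ Robins, van der Vaart, and Ventura (2000).

(iv) Large distortions do not require small $\delta$. In the two-regressor example with $\rho>0$, a union bound gives $c_x(\delta)\le z_{\delta/2}+R\max(-x,0)/s_0$. Under $P_{-c}$ we have $T_\emptyset\sim N(Rc/s_0,1)$, independently of $G$. As $R\to1$, the conditional rejection probability given $G=x$ thus tends to one for each $x\in(-c,c]$. The limit inferior of the bootstrap size is therefore at least $\Phi(2c)-1/2$, for every $\delta$. For AIC, where $c=\sqrt2$, this exceeds $0.49$.
\end{remark}

\section{Many Nuisance Parameters}

We now fix $\delta$ and allow $k$ to vary. Assume that $V$ is diagonal, i.e., that the columns of $X$ are orthogonal once $x_0$ has been partialled out. Let all subsets be candidates, with $\pen(M)=c^2|M|$ for some $c>0$. Regressor $j$ is then dropped if $|G_j|\le c$. With $\psi(x)=x\boldsymbol{1}(|x|\le c)$,
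\begin{equation}
T=\frac{U-\sum_j\rho_j\psi(G_j)}{\left(1-\sum_j\rho_j^2\boldsymbol{1}(|G_j|\le c)\right)^{1/2}}. \label{Tdiag}
\end{equation}
For $k=1$ this is the statistic of the two-regressor example. Let $h:\mathbb{R}\to\mathbb{R}$ be an odd Borel function such that $|h(x)|\le|x|$, and $|h(x)|\to\infty$ as $|x|\to\infty$. We apply $h$ to $G$ coordinatewise. This covers least squares, the post-selection estimator, and soft thresholding. Put $\ell=\sum_j|\rho_j|$.

\begin{theorem}
\label{many}Fix $0<\delta<1$, $c>0$, $\bar R<1$, and $h$ as above. There is a constant $C$ such that, for all $n$ and $k$ and all designs with diagonal $V$ and $R\le\bar R$,
\begin{equation*}
C^{-1}e^{-C\ell^2}\le1-\size\left(c_{h(G)}(\delta)\right)\le Ce^{-\ell^2/C}.
\end{equation*}
In particular, along a sequence of such designs the size tends to one if and only if $\ell\to\infty$.
\end{theorem}

\begin{proof}
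All constants below depend only on $\delta$, $c$, $\bar R$, and $h$. We have $|b(x)|\le c\ell$. Put $A=(|z_\delta|+c\ell)/(1-\bar R^2)^{1/2}$. Then $U>z_\delta$ implies $T>-A$, so $c_\gamma(\delta)\ge-A$ for all $\gamma$. Also $U\le-A-c\ell$ implies $T\le-A$. The test thus accepts with probability at least $\Phi(-A-c\ell)$, which proves the first inequality.

For the second inequality we may assume $\ell>0$ and, after sign changes, $\rho_j\ge0$ for all $j$. With $Z_1$ standard normal, define the odd and smooth functions
\begin{equation*}
\mu(\nu)=E\psi(\nu+Z_1),\qquad \mu^*(\nu)=E\mu(h(\nu+Z_1)).
\end{equation*}
For $\nu>0$, the length of a three-dimensional normal vector with identity covariance and mean of length $\nu$ has density $(x/\nu)(\phi(x-\nu)-\phi(x+\nu))$ on $x>0$. This gives an identity familiar from pre-test estimation (cf.\ Judge and Bock (1978)):
\begin{equation*}
\mu(\nu)=\int_0^cx\left(\phi(x-\nu)-\phi(x+\nu)\right)dx=\nu\Pr\left(\chi_3^2(\nu^2)\le c^2\right).
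\end{equation*}
The last probability decreases strictly in $|\nu|$. Hence $\mu'(0)>0$, and $|\mu(h(x))|<\mu'(0)|x|$ for $x\ne0$. It follows that
\begin{equation*}
(\mu^*)'(0)=E\left[Z_1\mu(h(Z_1))\right]<\mu'(0).
\end{equation*}
There is thus $\vartheta\in(0,1)$ such that $\mu^*(\nu)\le\vartheta\mu(\nu)$ for all small $\nu>0$. Choose $0<\varepsilon<1-\bar R^2$ so small that
\begin{equation}
\frac{\vartheta+\varepsilon}{\sqrt{w-\varepsilon}}<\frac{1-\varepsilon}{\sqrt{w+2\varepsilon}}\qquad\text{for all }w\in[1-\bar R^2,1]. \label{sep}
\end{equation}
Then fix $\nu>0$ with $\mu^*(\nu)\le\vartheta\mu(\nu)$ and $\Delta(0)-\Delta(\nu)\le\varepsilon$.

Let $J=\{j:\rho_j\le2/\ell\}$. Since $\sum_{j\notin J}\rho_j\le(\ell/2)\sum_j\rho_j^2\le\ell/2$, we have
\begin{equation}
\ell_J:=\sum_{j\in J}\rho_j\ge\ell/2,\qquad\sum_{j\in J}\rho_j^2\le1,\qquad\sum_{j\in J}\rho_j^4\le4/\ell^2. \label{weights}
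\end{equation}
Take $\gamma_j=-\nu$ for $j\in J$ and $\gamma_j=N$ otherwise. Let $(W^*,Z^*)$ be an independent copy of $(W,Z)$, and let $T^*$ be (\ref{Tdiag}) evaluated at $G^*=h(G)+Z^*$ and $U^*=\rho'Z^*+s_0W^*$. Given the data, $c_{h(G)}(\delta)$ is the $(1-\delta)$-quantile of $T^*$. For every $\tau$, Markov's inequality therefore gives
\begin{align}
P_\gamma\left(T\le c_{h(G)}(\delta)\right)&\le\Pr(T\le\tau)+\Pr\left(c_{h(G)}(\delta)>\tau\right) \notag\\
&\le\Pr(T\le\tau)+\delta^{-1}\Pr(T^*>\tau). \label{markov}
\end{align}

As $N\to\infty$ with the design fixed, the probability that an index outside $J$ contributes to a sum in $T$ or $T^*$ tends to zero. Since we are bounding the infimum over $\gamma$ of the acceptance probability, we may restrict all sums to $J$. Put $w=1-\Delta(0)\sum_{j\in J}\rho_j^2$. The numerators of $T$ and $T^*$ then have means $\ell_J\mu(\nu)$ and $\ell_J\mu^*(\nu)$. The squared denominator of $T$ has mean at most $w+\varepsilon$. That of $T^*$ has mean at least $w$, because $\Delta$ is maximal at zero.

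The coordinates of $G$ are independent, as are those of $G^*$, and $U$ and $U^*$ are standard normal. By Hoeffding (1963), a sum of independent variables with ranges of lengths $d_j$ deviates from its mean by at least $a$ with probability at most $2\exp(-2a^2/\sum_jd_j^2)$. In view of (\ref{weights}), outside an event of probability at most $Ce^{-\ell^2/C}$, both numerators are within $\varepsilon\ell_J\mu(\nu)$ of their means and both squared denominators are within $\varepsilon$ of theirs. In that case (\ref{sep}) yields
\begin{equation*}
T^*\le\tau:=\frac{(\vartheta+\varepsilon)\ell_J\mu(\nu)}{\sqrt{w-\varepsilon}}<\frac{(1-\varepsilon)\ell_J\mu(\nu)}{\sqrt{w+2\varepsilon}}\le T.
\end{equation*}
The result now follows from (\ref{markov}).
\end{proof}

\begin{remark}
\normalfont If $|\rho_j|=R/\sqrt k$ for all $j$, the size tends to one if and only if $kR^2\to\infty$, which permits $R\to0$. For $h(x)=x$ the cause is that estimation noise enters the bootstrap sample twice, a feature also stressed by Tuvaandorj (2026). Here it makes the bootstrap understate the bias from each omitted regressor by a fixed proportion, and these errors accumulate.
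\end{remark}

\section{References}

\hspace*{\parindent}Andrews, D.~W.~K. \& P. Guggenberger (2009): Hybrid and Size-Corrected Subsampling Methods. \emph{Econometrica} 77, 721--762.

Beran, R. (1997): Diagnosing Bootstrap Success. \emph{Annals of the Institute of Statistical Mathematics} 49, 1--24.

Berger, R.~L. \& D.~D. Boos (1994): P Values Maximized Over a Confidence Set for the Nuisance Parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Blyth, C.~R. (1951): On Minimax Statistical Decision Procedures and Their Admissibility. \emph{Annals of Mathematical Statistics} 22, 22--42.

Hoeffding, W. (1963): Probability Inequalities for Sums of Bounded Random Variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Judge, G.~G. \& M.~E. Bock (1978): \emph{The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics.} North-Holland, Amsterdam.

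Kabaila, P. \& K. Giri (2007): Upper Bounds on the Minimum Coverage Probability of Confidence Intervals in Regression after Variable Selection. arXiv:0711.0993.

Kabaila, P. \& H. Leeb (2006): On the Large-Sample Minimal Coverage Probability of Confidence Intervals after Model Selection. \emph{Journal of the American Statistical Association} 101, 619--629.

Leeb, H. \& B.~M. P\"{o}tscher (2008): Can One Estimate the Unconditional Distribution of Post-Model-Selection Estimators? \emph{Econometric Theory} 24, 338--376.

Leeb, H. \& B.~M. P\"{o}tscher (2017): Testing in the Presence of Nuisance Parameters: Some Comments on Tests Post-Model-Selection and Random Critical Values. In S.~E. Ahmed (ed.), \emph{Big and Complex Data Analysis}, Springer, 69--82. arXiv:1209.4543, whose numbering we use.

Loh, W.-Y. (1985): A New Method for Testing Separate Families of Hypotheses. \emph{Journal of the American Statistical Association} 80, 362--368.

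McCloskey, A. (2011): Powerful Procedures with Correct Size for Test Statistics with Limit Distributions that are Discontinuous in Some Parameters. Working Paper.

McCloskey, A. (2017): Bonferroni-Based Size-Correction for Nonstandard Testing Problems. \emph{Journal of Econometrics} 200, 17--35.

P\"{o}tscher, B.~M. \& D. Preinerstorfer (2020): How Reliable are Bootstrap-Based Heteroskedasticity Robust Tests? arXiv:2005.04089.

Robins, J.~M., A. van der Vaart \& V. Ventura (2000): Asymptotic Distribution of P Values in Composite Null Models. \emph{Journal of the American Statistical Association} 95, 1143--1156.

Silvapulle, M.~J. (1996): A Test in the Presence of Nuisance Parameters. \emph{Journal of the American Statistical Association} 91, 1690--1693.

Tuvaandorj, P. (2026): Bootstrap Likelihood Ratio Tests: Quotient Geometry and Conditional Inference. arXiv:2611.37598.

Zhao, R. (2026): Naive and Honest Critical Values for Simulation-Based Tests with Nuisance Parameters. arXiv:2612.03703.

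\appendix

\section{Appendix}

Put $\omega(x)=\min\{\|\Pi_Mx\|:M\in\mathcal{M},\,M\ne F\}$. This function is Lipschitz with constant one.

\begin{lemma}
\label{basic}(i) Under $P_\gamma$, the conditional density $f$ of $T$ given $G=x$ satisfies
\begin{equation*}
\phi\left((|\tau|+L+\|x-\gamma\|)/s_0\right)\le f(\tau)\le1/s_0.
\end{equation*}

(ii) For $0<v<1$, the quantile $c_\gamma(v)$ is unique, is continuous in $\gamma$, and satisfies $|c_\gamma(v)|\le(|z_v|+L)/s_0$. If $z_v\ge L$, then $c_\gamma(v)\ge z_v-L$.

(iii) For all $\tau$ and $\gamma$, $|P_\gamma(T>\tau)-\bar\Phi(\tau)|\le\Pr(\|Z\|\ge\omega(\gamma)-L)$.

(iv) $\size(c_{\sup}(\delta))=\delta$.
\end{lemma}

\begin{proof}
By (\ref{rep}),
\begin{equation*}
f(\tau)=\frac{s(x)}{s_0}\,\phi\left(\frac{s(x)\tau+b(x)-\rho'(x-\gamma)}{s_0}\right),
\end{equation*}
which gives (i). The cdf of $T$ is therefore continuous and strictly increasing. As $P_\gamma$ is continuous in total variation, the quantiles are continuous in $\gamma$. The event $U\le z_v$ implies $T\le(|z_v|+L)/s_0$. Its complement implies $T>-(|z_v|+L)/s_0$, and also $T>z_v-L$ if $z_v\ge L$. This proves (ii).

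If $T\ne U$, then $m(G)\ne F$. By (\ref{L}) we then have $\omega(G)\le L$, and so $\|Z\|\ge\omega(\gamma)-L$. This proves (iii). Finally, (i) gives
\begin{equation*}
0\le\delta-P_\gamma(T>c_{\sup}(\delta))\le(c_{\sup}(\delta)-c_\gamma(\delta))/s_0,
\end{equation*}
and the right-hand side has infimum zero.
\end{proof}

The next lemma uses the decomposition of the rejection probability from Loh (1985) and Proposition 1 of Leeb and P\"{o}tscher (2017). We bound the additional rejection probability uniformly in $\gamma$, so that no maximizer of $c_\gamma(\delta)$ is needed.

\begin{lemma}
\label{gap}Let $t\ge0$, $0<v\le\delta<1$, and $\varepsilon>0$, and assume $c_{\sup}(\delta)\ge z_v+2\varepsilon$. Then $\hat c=\min(c_{\sup}(\delta),\hat c_t(v))$ satisfies $\size(\hat c)\ge\delta+a$, where $a>0$ depends only on $k$, $L$, $t$, $v$, $\varepsilon$, and a positive lower bound for $s_0$.
\end{lemma}

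\begin{proof}
Choose $K>L$ with $\Pr(\|Z\|\ge K-L)\le v-\bar\Phi(z_v+\varepsilon)$. By Lemma \ref{basic}(iii), $\omega(\gamma)\ge K$ implies $c_\gamma(v)\le z_v+\varepsilon$. Hence $\hat c\le z_v+\varepsilon$ whenever $\omega(G)\ge K+t$.

The set $\{\omega<K+t\}$ is covered by at most $2^k$ slabs of width $2(K+t)$. Its intersection with any ball of radius $r$ thus has volume at most $2^{k+1}(K+t)(2r)^{k-1}$. Fix $r$, depending only on $k$ and $K+t$, so large that this is at most half the volume of the ball. For every $\gamma$,
\begin{align*}
&P_\gamma(T>\hat c)-P_\gamma(T>c_{\sup}(\delta))\\
&\qquad\ge P_\gamma\left(z_v+\varepsilon<T\le z_v+2\varepsilon,\ \omega(G)\ge K+t,\ \|G-\gamma\|\le r\right).
\end{align*}
On this event the density of $G$ and, by Lemma \ref{basic}(i), the conditional density of $T$ are bounded below in terms of the listed quantities. The right-hand side is therefore at least some $a>0$ as described. Take the supremum over $\gamma$ and use Lemma \ref{basic}(iv).
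\end{proof}

\begin{lemma}
\label{above}Let $s_*<1$. Assume that $m$ is symmetric and $\delta<1/2$, or that $m$ is penalized and $\delta=1/2$. Then $c_{\sup}(\delta)>z_\delta$.
\end{lemma}

\begin{proof}
Write $z=z_\delta$ and $p(\gamma)=P_\gamma(T>z)$. We must find $\gamma$ with $p(\gamma)>\delta$.

\emph{Case 1: $\delta<1/2$.} We average $p$ against a nearly flat weight, a device familiar from Blyth (1951). Put $g(x)=b(x)+s(x)z$, so that $p(\gamma)=\Pr(U>g(\gamma+Z))$. The set $N=\{x:s(x)<1\}$ has positive measure, and $g=z$ outside $N$. Let $\bar s<1$ be the largest value of $s$ on $N$. For $w(x)=e^{-\varepsilon\|x\|}$ we have $|w(x-Z)-w(x)|\le w(x)(e^{\varepsilon\|Z\|}-1)$. Fubini's theorem and the substitution $x=\gamma+Z$ give
\begin{align*}
\int w(\gamma)(p(\gamma)-\delta)\,d\gamma
&=\int_NE\left[w(x-Z)\left(\boldsymbol{1}(U>g(x))-\boldsymbol{1}(U>z)\right)\right]dx\\
&\ge\int_Nw(x)\left[\bar\Phi(g(x))-\delta-E\left(e^{\varepsilon\|Z\|}-1\right)\right]dx.
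\end{align*}
Almost everywhere, $b$ is odd and $s$ is even. In the last integral we may thus replace $\bar\Phi(g(x))$ by the left-hand side of
\begin{equation*}
\tfrac12\left[\bar\Phi(s(x)z+b(x))+\bar\Phi(s(x)z-b(x))\right]\ge\bar\Phi(s(x)z)\ge\bar\Phi(\bar sz)>\delta.
\end{equation*}
The first inequality holds because, for $a\ge0$, the function $\xi\mapsto\bar\Phi(a+\xi)+\bar\Phi(a-\xi)$ has derivative $\phi(a-\xi)-\phi(a+\xi)\ge0$ on $\xi\ge0$. For small $\varepsilon$ the integral is therefore positive, so $p(\gamma)>\delta$ for some $\gamma$.

\emph{Case 2: $\delta=1/2$.} The sign change that led to (\ref{sym}) gives $p(\gamma)+p(-\gamma)=1$. It is hence enough to exclude $p\equiv1/2$. The vector $S=G-\rho U$ is $N(\gamma,I_k-\rho\rho')$ and independent of $U$. For $x\in\mathbb{R}^k$ define
\begin{equation*}
\Psi_x(u)=\max_{M\in\mathcal{M}}\left\{u^2-\|\Pi_M(x+\rho u)\|^2-\pen(M)\right\}.
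\end{equation*}
The $M$-th term is a quadratic in $u$ with leading coefficient $s_M^2>0$. So $\Psi_x$ is strictly convex and has a unique minimizer $u_*(x)$. The derivative of the $M$-th term is $2s_MT_M$, evaluated at $(U,G)=(u,x+\rho u)$, and the selected model attains the maximum. Thus $2s(G)T$ is a subgradient of $\Psi_S$ at $U$. It follows that $T>0$ if $U>u_*(S)$ and $T<0$ if $U<u_*(S)$, whence $p(\gamma)=E_\gamma\bar\Phi(u_*(S))$.

If $p\equiv1/2$, completeness of the normal location family gives $u_*=0$ almost everywhere. Take an active $M$ with $s_M<1$. For almost all $x$ with $m(x)=M$, the model $M$ is the only maximizer in $\Psi_x(0)$, and $\rho'\Pi_Mx\ne0$. Then $\Psi_x'(0)=-2\rho'\Pi_Mx\ne0$, so that $u_*(x)\ne0$. This is a contradiction.
\end{proof}

The last lemma rests on a change of measure of the kind used in large deviation theory. Let $R>0$, $z=z_\delta$, and let $D$ be as in (\ref{D}). The minimum of $D(u,\zeta)^2$ over $\|\zeta\|\le t$ is attained at a multiple of $\rho$, and $D(u,\xi\rho/R)^2=u^2+(\xi-Ru)^2/s_0^2$. The minimum therefore equals
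\begin{equation*}
\Lambda(u)=u^2+(R|u|-t)_+^2/s_0^2.
\end{equation*}
Put $I(u,\zeta)=D(u,\zeta)^2+(z^2-\Lambda(u))_+$.

\begin{lemma}
\label{change}As $\delta\to0$, uniformly in $\gamma$, in $1\le t\le z$, and in Borel sets $A\subseteq\mathbb{R}^{k+1}$,
\begin{equation*}
P_\gamma\left(T>\hat c_t(\delta),\ (U,G-\gamma)\in A\right)\le e^{O(z)}\left(\delta^2+\exp\left(-\tfrac12\inf\nolimits_AI\right)\right).
\end{equation*}
\end{lemma}

\begin{proof}
Under $P_\gamma$ the density of $(U,G)$ at $(u,x)$ is a constant multiple of $\exp(-D(u,x-\gamma)^2/2)$. The event $D(U,G-\gamma)>2z$ has probability at most $\delta^2$ for small $\delta$. Cover $A\cap\{D\le2z\}$ by $O(z^{k+1})$ cubes of diameter one, each of which meets this set. Fix such a cube and a point $(u_1,\zeta_1)$ of $A\cap\{D\le2z\}$ in it. Let $\mathcal{E}$ be the event that $T>\hat c_t(\delta)$ and that $(U,G-\gamma)$ lies in the cube.

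All arguments of $D$ below have norm $O(z)$, so moving them by at most one changes $D^2$ by $O(z)$. In particular,
\begin{equation}
P_\gamma(\mathcal{E})\le\exp\left(-\tfrac12D(u_1,\zeta_1)^2+O(z)\right). \label{first}
\end{equation}
By shrinking a minimizer in the definition of $\Lambda(u_1)$, we find $\zeta_2$ with $\|\zeta_2\|\le t-1$ and $D(u_1,\zeta_2)^2\le\Lambda(u_1)+O(z)$. Put $\tilde\gamma=\gamma+\zeta_1-\zeta_2$. On $\mathcal{E}$, the point $(U,G-\tilde\gamma)$ is within distance one of $(u_1,\zeta_2)$. Hence $\|G-\tilde\gamma\|\le t$, and so $T>\hat c_t(\delta)\ge c_{\tilde\gamma}(\delta)$ on $\mathcal{E}$. This shows $P_{\tilde\gamma}(\mathcal{E})\le\delta$. Bounding the likelihood ratio $dP_\gamma/dP_{\tilde\gamma}$ on $\mathcal{E}$, we obtain
\begin{equation}
P_\gamma(\mathcal{E})\le\delta\exp\left(\tfrac12\Lambda(u_1)-\tfrac12D(u_1,\zeta_1)^2+O(z)\right). \label{second}
\end{equation}
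Since $\delta\le e^{-z^2/2}$, the smaller of the bounds (\ref{first}) and (\ref{second}) is at most $\exp(-I(u_1,\zeta_1)/2+O(z))$. Summing over the cubes proves the lemma.
\end{proof}

\end{document}
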